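# Uniformly near-optimal multiple testing in nonparametric regression with finite-sample FDR control

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X methods control the false discovery rate (FDR) for every law of the response, but their power depends on a working model. Ahn, Lin and Mei conjectured that finite-sample control is compatible with optimal power in the Bayesian linear model. They asked whether power can also be optimized when that model is wrong.

We answer this question for $d$ i.i.d. covariates and $n=O(d)$ samples. We construct one procedure that controls the FDR in finite samples and asymptotically matches, at every *diffuse* law, the best permutation-equivariant procedure designed for that law. Roughly, a law is diffuse if all but boundedly many covariates carry information $O(1/d)$ each. No link function, prior, or bound on the order or rank of interactions is assumed. The competitor faces an arbitrarily small proportion of extra null covariates, and this allowance is unnecessary for almost every number of nulls. The procedure takes the number of nulls as an input, and we estimate that number when the nonnull covariates have marginal effects.

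The main step is a regularity lemma. It implies that every diffuse regression has nearly the same local false discovery rates as a Bayesian model with finitely many additive indices. We also show that $O(\log d)$ strong covariates can make uniform optimality impossible.

## 1 Introduction

Knockoffs and conditional randomization tests [CFJL18, LKJR22] select variables without any assumption on how the response depends on them. Their power theory is much narrower. In the proportional regime, it usually fixes a linear or generalized linear model and studies a statistic suited to that model.

Ahn, Lin and Mei [ALM22] proposed comparing a valid procedure with *all* valid procedures. For the Bayesian linear model with isotropic covariates, they designed two procedures and conjectured that both reach the Bayes power. They also observed that these procedures may reject nothing under misspecification, and they closed by asking whether power can be optimized there too. We study a strong form of that question.

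> *Can one procedure with finite-sample FDR control be as powerful, at each regression law, as a procedure designed with knowledge of that law up to the names of the covariates?*

A negative answer may seem likely. A quadratic form has order $d^2$ coefficients. The competitor knows all of them, whereas the statistician has only $O(d)$ samples. We show that in the diffuse regime almost all of this knowledge is useless. The competitor must still match covariates to their roles, and $O(d)$ samples allow only a coarse matching. The part of the law that survives a coarse matching is simple enough for the statistician to search over.

### 1.1 Model setup

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and let $\mu$ be a known law on $\mathcal X$. Let $\mathcal M$ be the set of all laws $P$ of $(X,Y)$ with $X\sim\mu^{\otimes d}$. The dataset $\mathcal D$ consists of $n$ independent draws from some $P\in\mathcal M$.

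Covariate $j$ is *null* if $Y\perp X_j\mid X_{-j}$. We write $S=S(P)$ for the set of nonnulls and $d_0=d-|S|$. For $R\subseteq[d]$, put $\mathtt{FD}(R)=|R\setminus S|$ and $\mathtt{TD}(R)=|R\cap S|$. A procedure $T$ is a possibly randomized map from datasets to subsets of $[d]$, and

$$
\mathtt{FDR}(T,P)=\mathbb E\,\frac{\mathtt{FD}(T(\mathcal D))}{|T(\mathcal D)|\vee1},\qquad
\mathtt{TPR}(T,P)=\frac{\mathbb E\,\mathtt{TD}(T(\mathcal D))}{|S|\vee 1}.
$$

Fix increasing sequences of finite partitions $\mathcal X_k$ and $\mathcal Y_k$ that generate the Borel sets. For a finite space we use singletons, and for the real line the first partition splits at zero. Write $[\,\cdot\,]_k$ for entrywise quantization, and define

$$
I_j=I(Y;X_j\mid X_{-j}),\qquad \Delta_k=I(X;Y)-I([X]_k;[Y]_k).
$$

**Assumption 1 (Diffuse regression).** Along a sequence of problems with $d\to\infty$, we have $n\le\delta d$ for a constant $\delta$, and the following hold.

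- (a) For every $\eta>0$ there is an integer $L$ such that, for all large $d$, some set $A$ of at most $L$ covariates satisfies $\sum_{j\notin A}I_j\,\mathbf 1\{I_j>L/d\}\le\eta$.
- (b) $\lim_{k\to\infty}\limsup_{d\to\infty}\Delta_k=0$.

Condition (a) holds if $\max_jI_j=O(1/d)$, so that the whole sample carries bounded information about each hypothesis. It also allows finitely many strong covariates. Condition (b) excludes information stored at ever finer scales, and is automatic for finite alphabets.

**Proposition 1 (Gaussian covariates).** *Let $\mu=\mathcal N(0,1)$ and $n\le\delta d$. Let $Y$ be either $f(X)$ plus independent Gaussian noise of fixed positive variance, or a binary response with log-odds $f(X)$. Suppose that $\mathbb Ef^2+\sum_j\mathbb E(\partial_jf)^2$ is bounded, and that (a) holds with $\mathbb E(\partial_jf)^2$ in place of $I_j$. Then Assumption 1 holds.*

This covers, almost surely, the model of [ALM22]. There $f(x)=\langle\beta,x\rangle/\sqrt n$ and $n/d\to\delta$, and we take the $\beta_j$ to be i.i.d. with finite variance. It also covers:

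- phase retrieval, $f(x)=|\langle\beta,x\rangle|/\sqrt n$;
- centered quadratic forms of any rank whose symmetric matrix has row norms $O(d^{-1/2})$;
- fixed Lipschitz functions of finitely many such terms.

### 1.2 The permutation oracle

For a permutation $\sigma$, let $\sigma\mathcal D$ be the dataset with column $j$ moved to position $\sigma(j)$, and let $\sigma P$ be the law of its rows. A procedure is *equivariant* if $T(\sigma\mathcal D)$ has the same law as $\sigma(T(\mathcal D))$ for all $\sigma$ and $\mathcal D$. Fix $\alpha\in(0,1)$.

**Definition 1 (Oracle power).**

$$
\mathtt{Pow}(P)=\sup\{\mathtt{TPR}(T,P):\ T\text{ is equivariant},\ \mathtt{FDR}(T,P)\le\alpha\}.
$$

The competitor $T$ may depend on $P$, has unlimited computing time, and needs to control the FDR only at $P$. This benchmark dominates the one in [ALM22, Definition 1] for every exchangeable prior. Indeed, shuffling the columns before running a procedure that is valid on $\mathcal M$ makes it equivariant, keeps it valid, and preserves its power under such a prior.

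Let $P^{+m}$ be the law obtained by appending $m$ independent null covariates with law $\mu$. The sample size stays equal to $n$.

**Lemma 1.** *Under $P\in\mathcal M$, the null covariates are jointly independent of $(X_S,Y)$. Moreover, $\mathtt{Pow}(P^{+m})$ is nonincreasing in $m$.*

*Proof.* For bounded $g$, the function $\mathbb E[g(Y)\mid X]$ is unchanged by averaging over any null coordinate. It is therefore a function of $X_S$, which gives the first claim. For the second, append a simulated column, run a procedure for $P^{+(m+1)}$, and remove that column from the output. This preserves equivariance and true discoveries, and cannot increase the false discovery proportion. ∎

### 1.3 Summary of contributions and paper outline

- **Reduction to index models.** In Section 3, we show that a randomly relabeled diffuse regression is within relative entropy $\kappa d$ of a model with finitely many additive indices, for every $\kappa>0$ (Theorem 1). For most numbers of nulls, the two models have nearly the same local false discovery rates (Theorem 2).

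- **One procedure for all diffuse laws.** In Section 4, we introduce $\mathtt{PoInD}$, which controls the FDR in finite samples (Theorem 3). For every $\varepsilon>0$, its power lies between $\mathtt{Pow}(P^{+\lfloor\varepsilon d\rfloor})-o(1)$ and $\mathtt{Pow}(P)$ (Theorem 4). It therefore attains the oracle power for almost every number of nulls (Corollary 1).

- **A limit to adaptation.** If $O(\log d)$ covariates may be strong, no procedure is uniformly near-optimal, even among those valid on all of $\mathcal M$ (Proposition 3).

**Scope.** The results are information-theoretic. $\mathtt{PoInD}$ does not run in polynomial time, and our proofs give no useful rate. Like the procedures of [ALM22], it takes the number of nulls as an input. We remove this input under a marginal association condition (Assumption 2). We do not prove the conjectures of [ALM22] about their particular procedures, or their replica formula.

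### 1.4 Notations and conventions

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $H$ for entropy and $I$ for mutual information. Limits are taken along an arbitrary sequence of problems, so the results are uniform over any class on which the assumptions hold uniformly.

For a square-integrable, Hilbert-valued function $f$ on a product space, $E_Bf$ is its average over the coordinates in $B$. Its Hoeffding decomposition is $f=\sum_Jf_J$, and its *degree* is the largest $|J|$ with $f_J\ne0$. Its influences are

$$
\mathrm{Inf}_j(f)=\|f-E_jf\|^2=\sum_{J\ni j}\|f_J\|^2 .
$$

Permutations act by $(\sigma f)(x)=f(x_{\sigma(1)},x_{\sigma(2)},\dots)$. Proofs not given in the text are in the appendices.

## 2 Other related works

Comparison with an equivariant oracle goes back to Robbins [Rob51]. It is well understood in sequence models [GR09, LH25]. Weinstein [Wei21] identifies the oracle with a Bayes rule for a uniformly random permutation in general invariant problems, and [WWYB19] uses it as a target in generalized linear models. In those problems each coordinate has its own parameter. Here the unknown is a function of all $d$ coordinates, and no empirical distribution of parameters summarizes it in advance.

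Optimality results in controlled variable selection mostly concern a given family of methods under a given Bayesian model. Examples are knockoff statistics [SF22] and data splitting [GLL26]. Bayesian limits in the proportional regime have been established for linear, generalized linear and multi-index models [BKM+19, AMB+18, CFLM23, SS26]. Estimation of the prior in the linear model is studied in [FSWW26]. These works on the proportional regime assume an index structure, whereas Theorem 1 derives one. We know of no earlier result that attains the optimal power among all equivariant procedures, over a nonparametric class of regressions, in this regime.

Symmetry is known to limit kernel methods [GMMM21] and gradient descent [AB22]. The latter paper bounds the second moment of the correlation between a fixed function and a randomly transformed target. To limit all procedures, we need to control that correlation on events of probability $e^{-Cd}$, for every $C$. Our partition comes from an energy increment argument in the style of Frieze and Kannan [FK99]. De and Servedio [DS14] give a related decomposition of Gaussian polynomials for a different purpose.

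We also borrow several other tools.

- Counting synthetic null columns is the calibration device of Weinstein, Barber and Candès [WBC17]. Shuffling columns to symmetrize an arbitrary score is also used in [Luo26].
- Nie and Wu [NW23] show that optimal FDR control may require randomization between thresholds.
- Lemma 3 is a one-sided version of the pinning argument of [Mon08, CKPZ18].
- Lemma 4 uses Marton's coupling [Mar86].
- Proposition 2 adapts Jin's Fourier estimator of the null proportion [Jin08].

## 3 Statistical limits of equivariant procedures

### 3.1 Index models

An *index model* $Q$ specifies a level $k$, disjoint classes $C_1,\dots,C_K$ of active covariates, and a conditional law $q$ of $[Y]_k$. This law depends on $x$ only through the counts

$$
\sum_{j\in C_a}\mathbf 1\{[x_j]_k=c\},\qquad a\in[K],\ c\in\mathcal X_k .
$$

It is thus a generalized linear model with finitely many additive indices and an arbitrary link.

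We use a finite dictionary of such models. A member of $\mathcal W_{d,K}$ is given by four choices:

1. a level $k\le K$;
2. a weight $u\in\{1,1/2,\dots,1/K\}$;
3. consecutive, possibly empty, blocks $C_1,\dots,C_K$ of total size at most $d$;
4. a point $g$ in a fixed minimal $1/K$-net of the $L^2$ unit ball of $\mathbb R^{\mathcal Y_k}$-valued polynomials of degree at most $K$ in the counts.

Its conditional law is

$$
q(x)=(1-u)\,\mathrm{Proj}(g(x))+u\,\mathrm{Unif}(\mathcal Y_k),\tag{1}
$$

where $\mathrm{Proj}$ is Euclidean projection onto the probability simplex.

The dimension of the polynomial space is bounded in terms of $K$. Hence $|\mathcal W_{d,K}|\le c_K(d+1)^K$ for some constant $c_K$. Let $\mathcal W_d=\bigcup_{K\le K_d}\mathcal W_{d,K}$, where $K_d\in\{0,\dots,d\}$ is as large as possible subject to $|\mathcal W_d|\le e^{\sqrt d}$. Then $K_d\to\infty$. The dictionary does not depend on $P$.

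We compare two Bayesian experiments on $d+m$ columns. In both, $\sigma$ is a uniform permutation of $[d+m]$, and $Z=[\mathcal D]_k$ is the dataset quantized at the level of $Q$.

- Under $\mathbb P_m$, the data are drawn from $\sigma P^{+m}$, and $\mathsf S=\sigma(S)$.
- Under $\mathbb Q_m$, the quantized data are drawn from $\sigma Q^{+m}$, and $\mathsf S=\sigma(C_1\cup\dots\cup C_K)$.

The oracle and working local false discovery rates are

$$
\ell_j^P=\mathbb P_m(j\notin\mathsf S\mid\mathcal D),\qquad \ell_j^Q=\mathbb Q_m(j\notin\mathsf S\mid Z).
$$

### 3.2 Every diffuse regression reduces to an index model

**Lemma 2 (Regularity).** *For all $L,u>0$ and $r\in\mathbb N$, there are $K_0$ and $d_\star$ with the following property. Let $d\ge d_\star$. Let $f$ be a function of at most $d$ i.i.d. variables, with values in a real Hilbert space. Suppose that $\|f\|\le1$, that $f$ has degree at most $r$, and that $\max_j\mathrm{Inf}_j(f)\le L/d$.*

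*Then the variables have a partition into at most $K_0$ classes such that*

$$
\big\|\mathbb E_{\sigma\sim\nu}\,\sigma f-\mathbb E_{\sigma\sim U}\,\sigma f\big\|^2\le u\Big(1+\frac{\mathrm{KL}(\nu\|U)}{d}\Big)
$$

*for every law $\nu$ on the group $G$ of permutations that preserve each class. Here $U$ is uniform on $G$.*

In words, once the class of each covariate is known, a further $O(d)$ nats about its identity do not help to predict $f$. Taking $\nu$ to be a posterior distribution gives the reduction.

**Theorem 1 (Reduction to index models).** *Let Assumption 1 hold. For every $\kappa>0$ there is a $K$ such that the following holds for all large $d$. Some $Q\in\mathcal W_{d,K}$ with $|S|$ active covariates satisfies, for every $m\ge0$,*

$$
I_{\mathbb P_m}(\sigma;\mathcal D\mid Z)\le\kappa d,\qquad
\mathrm{KL}\big(\mathbb P_m(\mathsf S,Z)\,\big\|\,\mathbb Q_m(\mathsf S,Z)\big)\le\kappa d .
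$$

The single-sample laws $P$ and $Q$ can be far apart. The theorem relies on the averaging over labels.

A relative entropy of $\kappa d$ need not make two posteriors close, for instance near a phase transition. It does make their marginals close for most values of $m$.

**Theorem 2 (Local false discovery rates).** *Let Assumption 1 hold. Fix $\varepsilon\in(0,1]$ and $\eta>0$, and put $M=\lfloor\varepsilon d\rfloor$. There is a $K$ such that, for all large $d$, some $Q\in\mathcal W_{d,K}$ satisfies*

$$
\frac1M\sum_{m=1}^M\mathbb E_{\mathbb P_m}\Big[\frac1d\sum_{j=1}^{d+m}\big|\ell_j^P-\ell_j^Q\big|\Big]\le\eta .
$$

The Bayesian linear model was proposed in [ALM22] as a benchmark for power. Theorems 1 and 2 show that its multi-index extension serves as a benchmark for the entire diffuse class.

## 4 Achieving the oracle power with frequentist FDR control

### 4.1 Building blocks

**Decoy columns.** Simulated columns with law $\mu$ are exchangeable with the null columns. If a rule cannot see which columns are decoys, the fraction of decoys it selects estimates the fraction of nulls it selects. The estimate is exponentially accurate, so it applies to all of $\mathcal W_d$ at once. Varying the number of decoys also supplies the average over $m$ in Theorem 2.

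**An upper bound on the number of nulls.** Converting that fraction to a count requires a bound $\hat d_0$ on $d_0$. The bound may be given, or it may be estimated as follows.

List the pairs of cells of our partitions of $\mathcal X$ and $\mathcal Y$ as $(A_a,B_a)_{a\ge1}$, allowing repetitions. Put

$$
\xi_{ij}^a=\mathbf 1\{y_i\in B_a\}\big(\mathbf 1\{x_{ij}\in A_a\}-\mu(A_a)\big),\qquad \theta_{ja}=\sqrt n\,\mathbb E\,\xi_{ij}^a .
$$

For $d\ge2$, let $\Lambda=\frac12\sqrt{\log d}$ and $b=\lceil\sqrt\Lambda\,\rceil$. Let $t_1,\dots,t_b$ be independent, each a sum of two independent uniform variables on $[-\Lambda/(2b),\Lambda/(2b)]$. Define

$$
\hat d_0=\mathrm{Re}\ \mathbb E_t\sum_{j=1}^d\prod_{i=1}^n\Big(1+\frac{\mathrm i}{\sqrt n}\sum_{a\le b}t_a\xi_{ij}^a\Big)+2d^{7/8},\quad\text{clipped to }[0,d].\tag{2}
$$

**Assumption 2 (Marginal association).**

$$
\lim_{L\to\infty}\limsup_{d\to\infty}\frac1d\,\#\Big\{j\in S:\max_{a\le L}|\theta_{ja}|<1/L\Big\}=0 .
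$$

This holds almost surely in the linear model of Section 1.1, since the positive half-lines give $\theta_{ja}=\frac{\sqrt n}{2\pi}\arcsin\mathrm{Corr}(X_j,Y)$. It can fail for even links and pure interactions. We use it only when $d_0$ must be estimated.

**Proposition 2.** *For every $P\in\mathcal M$, the estimator (2) satisfies $\mathbb P(\hat d_0<d_0)\le d^{-1/4}$. Under Assumption 2, $\hat d_0=d_0+o_{\mathbb P}(d)$.*

### 4.2 The $\mathtt{PoInD}$ procedure

The name stands for **Po**sterior probability, **In**dex models and **D**ecoys. Put

$$
\rho_m=\sqrt{\frac{\sqrt d+\log(4d^3)}{2m}},\qquad \alpha_d=\alpha-2d^{-1/4}.
$$

**Algorithm 1 ($\mathtt{PoInD}$).** The inputs are $\mathcal D$, $\mu$, $\alpha$ and $\hat d_0\in[0,d]$. If $\alpha_d\le0$, reject nothing. Otherwise, do the following.

1. *Add decoys.* For each $m\in[d]$ separately, append $m$ columns with i.i.d. entries from $\mu$. Shuffle the $d+m$ columns uniformly.

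2. *Form candidates.* For each $m$, each $Q\in\mathcal W_d$ and each $r\in[d+m]$, take the $r$ columns with smallest $\ell^Q_j$, breaking ties by position. Let $V$ be the number of decoys among them, and let $R$ be the set of original covariates among them. Record $R$ as a candidate, with
$$
\widehat{\mathtt{FD}}(R)=\min\{|R|,\ \hat d_0V/m+2d\rho_m\}.
$$
Candidates are indexed by $(m,Q,r)$. Add one empty candidate with $\widehat{\mathtt{FD}}=0$.

3. *Choose weights.* Find a probability vector $w$ on the candidates that maximizes $\sum_Rw_R(|R|-\widehat{\mathtt{FD}}(R))$ subject to
$$
\sum_Rw_R\,\frac{\widehat{\mathtt{FD}}(R)}{|R|\vee1}\le\alpha_d .
$$
Break ties lexicographically in the candidate indices.

4. *Reject.* Output a candidate drawn from $w$.

### 4.3 Frequentist validity and uniform optimality

**Theorem 3 (Finite-sample FDR control).** *Let $P\in\mathcal M$, and suppose that $\mathbb P(\hat d_0<d_0)\le d^{-1/4}$. Then $\mathtt{FDR}(\mathtt{PoInD},P)\le\alpha$. In particular, with the estimator (2), the FDR is controlled over all of $\mathcal M$.*

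**Theorem 4 (Uniform optimality).** *Let Assumption 1 hold, and suppose that $\liminf|S|/d>0$. Suppose also that one of the following holds:*

- *(i) $\hat d_0$ is a given number with $d_0\le\hat d_0\le d_0+o(d)$;*
- *(ii) $\hat d_0$ is the estimator (2), and Assumption 2 holds.*

*Then for every $\varepsilon>0$,*

$$
\mathtt{Pow}\big(P^{+\lfloor\varepsilon d\rfloor}\big)-o(1)\ \le\ \mathtt{TPR}(\mathtt{PoInD},P)\ \le\ \mathtt{Pow}(P).
$$

Thus $\mathtt{PoInD}$ attains the oracle power unless a vanishing proportion of extra noise columns lowers the oracle's own power by a constant. By Lemma 1, such jumps are rare.

**Corollary 1.** *Under the conditions of Theorem 4,*

$$
\frac1d\sum_{m=0}^{d-1}\big|\mathtt{Pow}(P^{+m})-\mathtt{TPR}(\mathtt{PoInD},P^{+m})\big|\longrightarrow0 .
$$

*For the problem $P^{+m}$, the procedure receives $\hat d_0+m$ in case (i) and recomputes (2) in case (ii).*

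### 4.4 A limit to adaptation

Assumption 1 allows any bounded number of strong covariates. It cannot be relaxed to allow logarithmically many.

**Proposition 3.** *Let $\mathcal X=\mathcal Y=\{\pm1\}$, with $\mu$ uniform. Let $n=\lfloor\delta d\rfloor$, where $\delta$ is large enough in terms of $\alpha$. There is a family $\{P_\phi\}\subset\mathcal M$ in which $|S|\sim d/2$ and all but $\lceil3\log_2d\rceil$ covariates have $I_j=O(1/d)$. For all large $d$, it has the following properties.*

- *(i) For each $\phi$, some equivariant procedure controls the FDR at level $\alpha$ over $\mathcal M$ and has power at least $1-\alpha$ at $P_\phi$.*
- *(ii) Every procedure that controls the FDR at level $\alpha$ over $\mathcal M$ has power at most $\alpha+\delta^2/d$ at some $P_\phi$.*

## 5 Conclusion and discussion

For diffuse regressions with i.i.d. covariates and $n=O(d)$, the power that a symmetric procedure can extract is governed by a Bayesian model with finitely many indices. A search over these models can be calibrated in finite samples. Away from jumps in the oracle power, and given the null proportion, ignorance of the regression law has no asymptotic cost.

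Three questions remain. The first is whether an analogous theorem holds within the class of efficient algorithms, perhaps with message passing in place of exact posteriors. The second is what should replace the permutation oracle for correlated covariates. The third is whether the extra null columns in Theorem 4 can be replaced by a small proportion of extra samples for $\mathtt{PoInD}$.

## A Proof of Lemma 2

Let $V$ index the variables. The constants $\lambda,\eta>0$ are chosen at the end.

**Step 1. Arrays.** Fix $h\in[r]$, and let $\mathsf H$ be the Hilbert space of values of $f$. An *array* is a map from $V^h$ to $L^2(\mu^{\otimes h};\mathsf H)$, with the $\ell^2$ norm. Permutations act by $(\sigma A)(\sigma i_1,\dots,\sigma i_h)=A(i_1,\dots,i_h)$.

Associate with $f$ the following array $A=A^{(h)}$. At distinct indices, its entry is $(h!)^{-1/2}f_{\{i_1,\dots,i_h\}}$, with arguments in the order $x_{i_1},\dots,x_{i_h}$. Its other entries are zero. This correspondence is a linear isometry on the part of $f$ of order $h$, and it commutes with permutations. For every position $s$ and variable $j$,

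$$
\sum_{\mathbf i:\ i_s=j}\|A(\mathbf i)\|^2\le\frac{L}{hd}.\tag{3}
$$

Write $A_i$ for the slice with first index $i$, and $A_C$ for the average of $A_i$ over a set $C$.

**Step 2. The partition.** Let $a_i=(A_i^{(1)},\dots,A_i^{(r)})$, so that $\sum_i\|a_i\|^2\le1$. For a class $C$ with average $a_C$, put

$$
s_C=\max_{\|v\|\le1}\sum_{i\in C}|\langle a_i-a_C,v\rangle| .
$$

Start with one class. Whenever $\sum_Cs_C>\eta\sqrt d$, split each class with $s_C>0$ according to the sign of $\langle a_i-a_C,v\rangle$, for a maximizing $v$.

These inner products sum to $\pm s_C/2$ on the two parts $C_\pm$. Hence the energy $\sum_C|C|\|a_C\|^2$ increases by

$$
\sum_C\sum_\pm|C_\pm|\,\|a_{C_\pm}-a_C\|^2\ge\sum_C\frac{s_C^2}{|C|}\ge\frac{(\sum_Cs_C)^2}{d}>\eta^2 .
$$

The energy is at most one. We therefore reach a partition with at most $K_0=2^{\lceil\eta^{-2}\rceil}$ classes such that

$$
\sum_Cs_C\le\eta\sqrt d .\tag{4}
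$$

**Step 3. An exponential moment.** Fix $h$ again. Let $\Pi_s$ average the $s$th index of an array over its class. Put $B=(I-\Pi_1)A$, so that $B_i=A_i-A_C$ for $i\in C$. Let $F(\sigma)=\langle B,\sigma B\rangle$. We claim that

$$
\log\mathbb E_Ue^{\lambda dF}\le\lambda d\,\zeta,\qquad
\zeta=e^{16\lambda L}\big(2\sqrt L\,\eta+10L\sqrt{K_0/d}\big).\tag{5}
$$

For an array or a slice, let $w_j(\cdot)$ be the total squared norm of the entries whose index tuple contains $j$. By (3), $\|B_j\|^2\le4L/(hd)$. In each position $s\ge2$, the bound (3) also holds for $B$, because $I-\Pi_1$ is a contraction acting on a different index. Hence every $B'=\sigma B$ satisfies

$$
\|B'_j\|\le2\sqrt{L/d},\qquad w_j(B')\le4L/d .\tag{6}
$$

Let $\tau=\tau_{ij}$ transpose two members of one class. It changes only entries whose tuple contains $i$ or $j$. By (6) and Cauchy–Schwarz,

$$
|F(\tau\sigma)-F(\sigma)|\le16L/d .
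$$

Let $\omega$ be the law on $G$ proportional to $e^{\lambda dF}$. Then $\omega(\tau\sigma)\le e^{16\lambda L}\omega(\sigma)$. In the $i$th term of $F(\sigma)=\sum_i\langle B_i,(\sigma B)_i\rangle$, change variables from $\sigma$ to $\tau_{ij}\sigma$, and average over $j$ in the class of $i$. This gives

$$
\mathbb E_\omega F\le e^{16\lambda L}\,\mathbb E_\omega\sum_C\frac1{|C|}\sum_{i,j\in C}\big|\langle B_i,(\tau_{ij}\sigma B)_i\rangle\big| .\tag{7}
$$

With $B'=\sigma B$, we have $(\tau B')_i=\tau(B'_j)$, where $\tau$ now acts on the remaining $h-1$ indices. Each summand in (7) is therefore at most

$$
|\langle B_i,B'_j\rangle|+\|\tau B_i-B_i\|\,\|B'_j\| .
$$

By (4) and (6), the first terms contribute at most $2\sqrt{L/d}\sum_Cs_C\le2\sqrt L\,\eta$.

For the second terms, note that $w_i(A_i)=0$, since $A$ vanishes at repeated indices. Thus

$$
\|\tau B_i-B_i\|\le2\sqrt{w_j(A_i)}+2\sqrt{w_i(A_C)+w_j(A_C)} .
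$$

By (3), both $\sum_jw_j(A_i)$ and $\sum_jw_j(A_C)$ are at most $L/d$. By Jensen's inequality, the average of the right side over $i,j\in C$ is at most $5\sqrt{L/(d|C|)}$. The second terms therefore contribute at most

$$
\frac{10L}{d}\sum_C\sqrt{|C|}\le10L\sqrt{K_0/d}.
$$

We conclude that $\mathbb E_\omega F\le\zeta$. Now (5) follows from the identity $\log\mathbb E_Ue^{\lambda dF}=\lambda d\,\mathbb E_\omega F-\mathrm{KL}(\omega\|U)$.

**Step 4. Conclusion.** For fixed $\sigma'\in G$ and $\sigma\sim U$, the variable $\langle\sigma'B,\sigma B\rangle$ has the same law as $F(\sigma)$. Apply the entropy inequality $\mathbb E_\nu\varphi\le\log\mathbb E_Ue^\varphi+\mathrm{KL}(\nu\|U)$ to $\lambda d$ times this variable. Averaging over $\sigma'\sim\nu$ gives

$$
\|\mathbb E_\nu\sigma B\|^2\le\zeta+\frac{\mathrm{KL}(\nu\|U)}{\lambda d}.
$$

Put $A^\nu=\mathbb E_\nu\sigma A$. Its orthogonal projection onto the $G$-invariant arrays is $A^U$. The $\Pi_s$ are commuting orthogonal projections, they commute with $G$, and $\Pi_1\cdots\Pi_hA^\nu$ is $G$-invariant. Hence

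$$
\|A^\nu-A^U\|^2\le\|(I-\Pi_1\cdots\Pi_h)A^\nu\|^2\le\sum_{s=1}^h\|(I-\Pi_s)A^\nu\|^2=h\,\|\mathbb E_\nu\sigma B\|^2 .
$$

The equality holds because $A^\nu$ is symmetric under simultaneous permutation of its indices and arguments.

Summing over $h\le r$ bounds the left side in Lemma 2 by $r^2\zeta+r^2\,\mathrm{KL}(\nu\|U)/(\lambda d)$. Take $\lambda=r^2/u$. Then choose $\eta$, and finally $d_\star$, so that $r^2\zeta\le u$. ∎

## B Proof of Theorem 1

**Quantization.** Choose $k$ such that $n\Delta_k\le\kappa d$ for all large $d$. Given $Z$, consider the reference law that draws each entry of $\mathcal D$ independently from its marginal law restricted to its cell. This law does not depend on $\sigma$. By the chain rule, the expected relative entropy of $\mathbb P_m(\mathcal D\mid Z,\sigma)$ from it is $n\Delta_k$. This bounds $I(\sigma;\mathcal D\mid Z)$ and proves the first inequality.

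**Choice of $Q$.** Choose the reciprocal $u$ of an integer so that $16\delta|\mathcal Y_k|u\le\kappa$. Let $p(x)\in\mathbb R^{\mathcal Y_k}$ be the law of $[Y]_k$ given $[X]_k=x$. It depends only on $x_S$, and $\|p\|\le1$.

By Pinsker's inequality, the law of $[Y]_k$ given $X$ has $j$th influence at most $2I_j$. Conditional expectation given $[X]_k$ is a contraction that commutes with $E_j$. Hence $\mathrm{Inf}_j(p)\le2I_j$.

Take $L$ and $A\subseteq S$ from Assumption 1(a) with $\eta=u^2/4$. Let $B=\{j\notin A:I_j>L/d\}$. Then

$$
\|p-E_Bp\|^2\le\sum_{j\in B}\mathrm{Inf}_j(p)\le u^2/2 .
$$

Regard $E_Bp$ as a function of $x_{S\setminus A}$, with values in the Hilbert space of functions of $x_A$. Its influences are at most $2L/d$. Let $f$ be its part of degree at most $r=\lceil4L/u^2\rceil$. The discarded part has squared norm at most $2L/r$, and is orthogonal to $p-E_Bp$. So $\|p-f\|\le u$.

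Apply Lemma 2 to $f$, with parameters $2L$, $r$ and $u^2/(1+\delta\log|\mathcal Y_k|)$. Add the elements of $A$ to the partition as singletons. Relabel the covariates so that the classes are consecutive, which does not affect the law of $(\mathsf S,Z)$.

The function $\bar f=\mathbb E_U\sigma f$ is $G$-invariant and has degree at most $r+L$. It is therefore a combination of orbit sums of products of at most $r+L$ cell indicators in distinct variables. Each such orbit sum is a multiple of a product of falling factorials of the counts. So $\bar f$ is a polynomial of degree at most $r+L$ in the counts.

Take $K\ge\max\{k,1/u,K_0+L,r+L\}$. Choose a net point $g$ with $\|g-\bar f\|\le u$, and define $Q\in\mathcal W_{d,K}$ by (1).

**Relative entropy.** Draw $\tau\sim U$, and then draw $n$ quantized rows from $\tau P$. Let $\bar P$ be the joint law of the rows. Let $\nu_t$ be the posterior of $\tau$ after $t$ rows. The covariates are independent of $\tau$, so

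$$
\mathbb E\,\mathrm{KL}(\nu_t\|U)=I(\tau;Z_1,\dots,Z_t)\le\delta d\log|\mathcal Y_k| .
$$

The predictive law of the next response is $\hat p_t=\mathbb E_{\nu_t}\tau p$. By Lemma 2 and the triangle inequality,

$$
\big(\mathbb E\|\hat p_t-g\|^2\big)^{1/2}\le\|p-f\|+\big(\mathbb E\|\mathbb E_{\nu_t}\tau f-\bar f\|^2\big)^{1/2}+\|\bar f-g\|\le3u .
$$

Projecting $g$ onto the simplex does not increase this distance, and the mixing in (1) adds at most $u$. Thus $\mathbb E\|\hat p_t-q\|^2\le16u^2$.

Every coordinate of $q$ is at least $u/|\mathcal Y_k|$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(\bar P\|Q^{\otimes n})\le\sum_{t=0}^{n-1}\frac{|\mathcal Y_k|}{u}\,\mathbb E\|\hat p_t-q\|^2\le16n|\mathcal Y_k|u\le\kappa d .
$$

Finally, append $m$ noise columns, apply an independent uniform permutation $\pi$, and record $\pi(S)$. Since $\pi\tau$ is uniform and $\tau(S)=S$, this operation maps $\bar P$ to $\mathbb P_m(\mathsf S,Z)$. It maps $Q^{\otimes n}$ to $\mathbb Q_m(\mathsf S,Z)$. The data processing inequality completes the proof. ∎

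## C Proof of Theorem 2

We prove a statement that allows side information, because Appendix D also needs it.

Let $4\le M\le d$, and let $Q\in\mathcal W_{d,K}$ have $|S|$ active covariates. Let $(\sigma,Z)\sim\mathbb P_M$, and let $W$ be any random variable on the same space. Put

$$
\Gamma=I(\mathsf S;W\mid Z)+\mathrm{KL}\big(\mathbb P_M(\mathsf S,Z)\|\mathbb Q_M(\mathsf S,Z)\big).
$$

Given all these variables, list the $N=d_0+M\le2d$ null positions in uniformly random order $J_1,\dots,J_N$. Let $\mathcal F_t$ be generated by $(Z,W,J_1,\dots,J_t)$. For positions $j$ not yet listed, define

$$
\ell_j^t=\mathbb P(j\notin\mathsf S\mid\mathcal F_t),\qquad
\ell_j^{Q,t}=\mathbb Q_M(j\notin\mathsf S\mid Z,J_1,\dots,J_t),
$$

where the list is generated in the same way under $\mathbb Q_M$.

We use the following *deletion property*. For $t\le M$, delete columns $J_1,\dots,J_t$ and keep the others in order. The remaining data and nonnull positions then follow $\mathbb P_{M-t}$, independently of the deleted positions and columns. This holds because the nonnull covariates are placed uniformly among the remaining positions, and the deleted columns are independent noise. The same is true for $\mathbb Q$. In particular, $\ell^{Q,t}$ is the working local false discovery rate of the reduced data.

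**Lemma 3 (Revealing nulls).**

*(a) We have $\sum_{t=0}^{M-1}\mathbb E\|\ell^t-\ell^{Q,t}\|_1^2\le8d^2\Gamma$.*

*(b) Suppose that $W$ is a set of columns that almost surely contains at most $f$ nulls and at least $s$ nonnulls. Then there is an integer $m\in[M/2,M]$ with the following property. For every $\eta>0$, with $\mathbb P_m$-probability at least*

$$
1-\frac C\eta\Big[\Big(\frac\Gamma M\Big)^{1/2}+\Big(\frac{\log 2d}{M}\Big)^{1/4}\Big],
$$

*some initial segment of the ranking by $\ell^Q$ contains at most $f+\eta d$ nulls and at least $s-\eta d$ nonnulls. Here $C$ is an absolute constant.*

*Proof.* (a) The expected relative entropy of $\mathbb P(\mathsf S\mid Z,W)$ from $\mathbb Q_M(\mathsf S\mid Z)$ is at most $\Gamma$. By data processing, the same bound holds for the conditional laws of $(J_1,\dots,J_M)$.

Given the past, the two laws of $J_{t+1}$ are $\ell^t/(N-t)$ and $\ell^{Q,t}/(N-t)$. The chain rule and Pinsker's inequality give

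$$
\sum_{t=0}^{M-1}\frac{\mathbb E\|\ell^t-\ell^{Q,t}\|_1^2}{2(N-t)^2}\le\Gamma,
$$

which proves (a).

(b) We first show that null counts concentrate given $\mathcal F_t$, for most $t\le M/2$. Put $h_t=H(J_{t+1}\mid\mathcal F_t)$. By exchangeability of the list,

$$
\iota_t:=I(J_{t+1};J_{t+2}\mid\mathcal F_t)=h_t-h_{t+1}.
$$

Hence $\sum_{t\le M/2}\iota_t\le\log2d$.

Let $B$ be an $\mathcal F_t$-measurable set of unlisted columns, and put $v=|B\setminus\mathsf S|/(N-t)$. Given $\mathcal F_t$, each of $J_{t+1}$ and $J_{t+2}$ lies in $B$ with probability $\mathbb E[v\mid\mathcal F_t]$. Both lie in $B$ with probability

$$
\mathbb E\Big[v^2-\frac{v(1-v)}{N-t-1}\ \Big|\ \mathcal F_t\Big].
$$

Pinsker's inequality therefore gives

$$
\mathbb E\,\mathrm{Var}(v\mid\mathcal F_t)\le\sqrt{\iota_t/2}+4/M .\tag{8}
$$

Let $W_t=W\setminus\{J_1,\dots,J_t\}$. Let $R_t$ consist of the first $|W_t|$ columns in the ranking by $\ell^{Q,t}$. Both sets are $\mathcal F_t$-measurable. Since $R_t$ minimizes the sum of $\ell^{Q,t}$ among sets of its size,

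$$
\mathbb E\big[\,|R_t\setminus\mathsf S|-|W_t\setminus\mathsf S|\ \big|\ \mathcal F_t\big]=\sum_{j\in R_t}\ell^t_j-\sum_{j\in W_t}\ell_j^t\le\|\ell^t-\ell^{Q,t}\|_1 .
$$

Apply (8) to both sets, average over $0\le t\le M/2$, and use (a). For some such $t$,

$$
\mathbb E\big(|R_t\setminus\mathsf S|-|W_t\setminus\mathsf S|\big)_+\le Cd\Big[\Big(\frac\Gamma M\Big)^{1/2}+\Big(\frac{\log2d}{M}\Big)^{1/4}\Big].
$$

The two sets have equal size, and $W_t$ has at most $f$ nulls and at least $s$ nonnulls. Markov's inequality and the deletion property prove (b) with $m=M-t$. ∎

*Proof of Theorem 2.* Take $Q$ from Theorem 1, and let $W=\mathcal D$. Then $\Gamma\le2\kappa d$. By the deletion property, $\ell^t$ is the oracle local false discovery rate for $m=M-t$. Lemma 3(a) and Cauchy–Schwarz bound the average in Theorem 2 by $4\sqrt{\kappa d/M}$. Choose $\kappa$ small enough. ∎

## D Proofs of Theorems 3 and 4 and Corollary 1

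### D.1 Validity

Fix $m$. Condition on the shuffled data and on the positions of the nonnulls. By Lemma 1, the decoy positions form a uniform $m$-subset of the other $d_0+m$ positions. The sets of columns chosen in Step 2 of Algorithm 1 are fixed by this conditioning.

For each candidate, Hoeffding's inequality for sampling without replacement [Hoe63] gives

$$
\mathbb P\Big(\Big|\frac Vm-\frac{\mathtt{FD}(R)+V}{d_0+m}\Big|>\rho_m\Big)\le2e^{-2m\rho_m^2}.
$$

There are at most $2d^2e^{\sqrt d}$ triples $(m,Q,r)$. Take a union bound and multiply by $d_0+m\le2d$. With probability at least $1-1/d$, every candidate satisfies $|d_0V/m-\mathtt{FD}(R)|\le2d\rho_m$.

Let $\mathcal E$ be the event that this holds and that $\hat d_0\ge d_0$. Then $\mathbb P(\mathcal E)\ge1-2d^{-1/4}$. On $\mathcal E$, every candidate satisfies

$$
\mathtt{FD}(R)\le\widehat{\mathtt{FD}}(R)\le\mathtt{FD}(R)+(\hat d_0-d_0)+4d\rho_m .\tag{9}
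$$

On $\mathcal E$, the false discovery proportion therefore has $w$-average at most $\alpha_d$. Hence $\mathtt{FDR}\le\alpha_d+2d^{-1/4}=\alpha$. The case $\alpha_d\le0$ is trivial. This proves Theorem 3. ∎

### D.2 Optimality

An oracle may perform differently on different datasets, and may spend its error budget unevenly among them. We show that any performance it reaches with non-negligible probability is reached by some candidate with probability close to one. The next lemma converts a favorable event into a small amount of side information.

**Lemma 4.** *Let $\sigma$ take finitely many values. For each value, let $p_\sigma$ be a law on a finite set $\mathcal Z$, and let $\nu_\sigma$ be a law on $\mathcal Z^n$. Suppose that $p_\sigma\le cp_0$ for a fixed law $p_0$, and that $\mathrm{KL}(\nu_\sigma\|p_\sigma^{\otimes n})\le a$. Then, given $\sigma$, one can couple $Z\sim p_\sigma^{\otimes n}$ and $Z'\sim\nu_\sigma$ so that*

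$$
I(\sigma;Z'\mid Z)\le a+2\sqrt n+\sqrt{na}\,\log(11cn).
$$

*Proof.* We construct $Z'$ row by row. At step $i$, write $p=p_\sigma$ and $\beta=\nu_\sigma(\cdot\mid Z'_{<i})$, and let $v$ be their total variation distance. Keep $Z_i$ with probability $\min\{1,\beta(Z_i)/p(Z_i)\}$. Otherwise, replace it by a draw from $(\beta-p)_+/v$. Given the past, the resulting row has law $\beta$, so $Z'\sim\nu_\sigma$.

Consider the reference mechanism that replaces each row independently, with probability $u=1/(2\sqrt n)$, by a draw from $p_0$. It does not depend on $\sigma$. So $I(\sigma;Z'\mid Z)$ is at most the expected log-likelihood ratio between the two mechanisms, where both record which rows were replaced.

A kept row contributes at most $-\log(1-u)\le2u$. A replacement by $z$ has probability $(\beta-p)_+(z)$ given the past, and contributes at most

$$
\log\frac c{uv}+\log\frac{\beta(z)}{p(z)} .
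$$

We have $\sum(\beta-p)_+\log(\beta/p)\le\sum\beta\log_+(\beta/p)\le\mathrm{KL}(\beta\|p)+v$. Also $v\log(u/v)\le u$. The expected contribution of step $i$, given the past, is therefore at most

$$
3u+v\log(ec/u^2)+\mathrm{KL}(\beta\|p).
$$

By the chain rule, the expected relative entropies sum to at most $a$. By Pinsker and Cauchy–Schwarz, the expected distances $v$ sum to at most $\sqrt{na/2}$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.* In both cases $\hat d_0$ is invariant under relabeling, so $\mathtt{PoInD}$ is equivariant. The upper bound follows from Theorem 3.

For the lower bound, Lemma 1 lets us assume $\varepsilon\le1$. Put $M=\lfloor\varepsilon d\rfloor$. Let $T$ be an equivariant procedure with $\mathtt{FDR}(T,P^{+M})\le\alpha$ whose power is within $1/d$ of $\mathtt{Pow}(P^{+M})$. Fix $\gamma\in(0,1/2)$.

**Step 1. Discretize the performance of $T$.** Run $T$ under $\mathbb P_M$. Round its number of false discoveries up, and its number of true discoveries down, to multiples of $\gamma^2d$. Call the result $z=(f,s)$. There are at most $8\gamma^{-4}$ possible values.

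Let $E_z$ be the event that the value is $z$, and let $\pi_z$ be its probability. By equivariance, $E_z$ is independent of $\sigma$. Call $z$ *retained* if $\pi_z\ge\gamma^5$ and $s\ge\gamma d$. Then

$$
\sum_{z\text{ retained}}\pi_z\,s\ge\mathbb E\,\mathtt{TD}(T)-10\gamma d .\tag{10}
$$

**Step 2. Match each retained value.** We claim that, with probability tending to one, each retained $z$ has a candidate $R_z$ with $m\ge M/2$ and

$$
\mathtt{FD}(R_z)\le f+\gamma^2d,\qquad\mathtt{TD}(R_z)\ge s-\gamma^2d .\tag{11}
$$

Fix $\kappa>0$, and take $Q$ from Theorem 1. For large $d$, it belongs to $\mathcal W_d$. Let $p_\sigma$ be the law of a quantized row given $\sigma$, and let $\nu_\sigma$ be the law of $Z$ given $\sigma$ and $E_z$.

Lemma 4 applies with $a=5\log(1/\gamma)$ and $c=|\mathcal Y_k|$. Here $p_0$ has the correct covariate law and an independent uniform response. We obtain $Z'$ with $I(\sigma;Z'\mid Z)=o(d)$.

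Draw a set $W$, conditionally independently of $Z$ given $(\sigma,Z')$, so that $(\sigma,Z',W)$ has the law of $(\sigma,Z,T(\mathcal D))$ given $E_z$. Then $W$ has at most $f$ nulls and at least $s$ nonnulls. Conditional independence gives $I(\sigma;W\mid Z,Z')\le I(\sigma;W\mid Z')$. Moreover,

$$
\pi_z\,I(\sigma;W\mid Z')\le I(\sigma;T(\mathcal D)\mid Z,\mathbf 1_{E_z})\le I(\sigma;\mathcal D\mid Z)+\log2\le\kappa d+\log2 .
$$

The quantity $\Gamma$ of Appendix C therefore satisfies, for large $d$,

$$
\Gamma\le I(\sigma;Z'\mid Z)+I(\sigma;W\mid Z,Z')+\kappa d\le3\kappa d/\gamma^5 .
$$

The shuffled data in Algorithm 1 have law $\mathbb P_m$. Apply Lemma 3(b) with $\eta=\gamma^2$, and remove the decoys from the resulting segment. The probability that no candidate with $m\ge M/2$ satisfies (11) is at most

$$
C\gamma^{-2}\sqrt{3\kappa/(\varepsilon\gamma^5)}+o(1).
$$

The candidate family does not depend on $\kappa$, and $\kappa$ is arbitrary. A union bound over the boundedly many values of $z$ proves the claim.

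**Step 3. Compare the weights.** By the assumptions and Proposition 2, $\hat d_0-d_0=o_{\mathbb P}(d)$. Also $\rho_m\to0$ uniformly over $m\ge M/2$. By (9) and (11), with probability tending to one, $\mathcal E$ holds and every retained $z$ satisfies

$$
\widehat{\mathtt{FD}}(R_z)\le f+2\gamma^2d,\qquad|R_z|-\widehat{\mathtt{FD}}(R_z)\ge s-2\gamma^2d .
$$

It follows that $\widehat{\mathtt{FD}}(R_z)/|R_z|\le(f+2\gamma^2d)/(f+s)$. On $E_z$, the false discovery proportion of $T$ is at least $(f-\gamma^2d)/(f+s)$. Since $s\ge\gamma d$, these two ratios differ by at most $3\gamma$. Hence

$$
\sum_{z\text{ retained}}\pi_z\,\frac{\widehat{\mathtt{FD}}(R_z)}{|R_z|}\le\alpha+3\gamma .
$$

Give weight $\pi_z\alpha_d/(\alpha+3\gamma)$ to each $R_z$, and give the remaining weight to the empty candidate. These weights are feasible in Step 3 of Algorithm 1. By (10), the optimal value of that step is at least

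$$
\frac{\alpha_d}{\alpha+3\gamma}\big(\mathbb E\,\mathtt{TD}(T)-12\gamma d\big).
$$

On $\mathcal E$, the $w$-average of $\mathtt{TD}(R)$ is at least the optimal value, by (9). Take expectations and divide by $|S|$, which is of order $d$. Letting $d\to\infty$ and then $\gamma\to0$ proves the lower bound. ∎

*Proof of Corollary 1.* For any choice of $m=m_d<d$, the laws $P^{+m}$ satisfy the conditions of Theorem 4. Put $h=\lceil2\varepsilon d\rceil$. By Theorem 4 and Lemma 1, uniformly in $m<d$,

$$
0\le\mathtt{Pow}(P^{+m})-\mathtt{TPR}(\mathtt{PoInD},P^{+m})\le\mathtt{Pow}(P^{+m})-\mathtt{Pow}(P^{+(m+h)})+o(1).
$$

The differences on the right telescope, and their sum over $m$ is at most $h$. Divide by $d$, let $d\to\infty$, and then let $\varepsilon\to0$. ∎

## E Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* In both response models, the relative entropy between the laws of $Y$ at $f=a$ and at $f=a'$ is at most $c(a-a')^2$, for a constant $c$. Hence, for every $\sigma$-field $\mathcal G$ generated by functions of $X$,

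$$
I(X;Y\mid\mathcal G)\le c\,\mathbb E\big(f-\mathbb E[f\mid\mathcal G]\big)^2 .
$$

Conditioning on $X_{-j}$ and using the Gaussian Poincaré inequality gives $I_j\le c\,\mathbb E(\partial_jf)^2$. This proves (a).

For (b), put $F=f(X)$. The chain rule and data processing give

$$
\Delta_k\le I(X;Y\mid[X]_k)+I(F;Y\mid[Y]_k).
$$

Consider the first term. By the Hermite expansion, the centered univariate functions with $\|g'\|\le1$ form a compact subset of $L^2(\mu)$. Martingale convergence is uniform on this set. Thus $\|g-\mathbb E[g\mid[\,\cdot\,]_k]\|^2\le\epsilon_k\|g'\|^2$ for some $\epsilon_k\to0$. The coordinatewise quantization projections commute, so the first term is at most $c\epsilon_k\sum_j\mathbb E(\partial_jf)^2$.

The second term is zero for a binary response. For Gaussian noise, it equals $I(F;Y)-I(F;[Y]_k)$. Regard it as a function of the law of $F$, on the weakly compact set $\{\mathbb EF^2\le C\}$. It decreases to zero pointwise.

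It is also upper semicontinuous. Indeed, $I(F;[Y]_k)$ is continuous. Up to a constant, $I(F;Y)$ equals $\mathbb E|Y|-\mathrm{KL}(\mathcal L(Y)\|\mathrm{Laplace}(0,1))$, where the expectation is continuous and the relative entropy is lower semicontinuous. Dini's theorem now gives uniform convergence to zero. ∎

*Proof of Proposition 2.* Fix $t$, and note that $\|t\|_1\le\Lambda$. Let $\Phi(t)$ be the sum over $j$ in (2). Every partial product in this sum has modulus at most $e^{\Lambda^2/2}$.

Independence of the covariates gives $\mathbb E|\sum_jc_j\xi_{ij}^a|^2\le\sum_j|c_j|^2$ for complex constants $c_j$. So omitting row $i$ changes $\Phi(t)$ by a variable whose second moment is at most $\Lambda^2e^{\Lambda^2}d/n$. Since $\Lambda^2e^{\Lambda^2}\le\sqrt d$, the Efron–Stein inequality gives $\mathrm{Var}\,\Phi(t)\le d^{3/2}$. The same bound holds after averaging over $t$.

For the mean, put $v_j=\sum_at_a\theta_{ja}$. Bessel's inequality gives $\sum_j\theta_{ja}^2\le n$, so $\sum_jv_j^2\le\Lambda^2n$. Therefore

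$$
\Big|\mathbb E\Phi(t)-\sum_je^{\mathrm iv_j}\Big|\le\sum_j\Big|\Big(1+\frac{\mathrm iv_j}n\Big)^n-e^{\mathrm iv_j}\Big|\le e^{\Lambda^2/2}\sum_j\frac{v_j^2}{2n}\le\sqrt d .
$$

Averaging $e^{\mathrm iv_j}$ over $t$ gives

$$
\psi_j=\prod_{a\le b}\mathrm{sinc}^2\Big(\frac{\Lambda\theta_{ja}}{2b}\Big)\in[0,1],\qquad\mathrm{sinc}(x)=\frac{\sin x}{x}.
$$

By Chebyshev's inequality, $|\mathrm{Re}\,\mathbb E_t\Phi(t)-\sum_j\psi_j|\le2d^{7/8}$ with probability at least $1-d^{-1/4}$. Every null has $\psi_j=1$, which proves the first claim.

Both $b$ and $\Lambda/b$ tend to infinity. So for fixed $L$, we have $\psi_j\to0$ uniformly over those $j$ with $\max_{a\le L}|\theta_{ja}|\ge1/L$. Under Assumption 2, it follows that $\sum_j\psi_j=d_0+o(d)$. ∎

*Proof of Proposition 3.* Let $a=\lceil3\log_2d\rceil$, $b=\lfloor d/2\rfloor$ and $B=\{a+1,\dots,a+b\}$. For $\phi:\{\pm1\}^a\to\{\pm1\}$, define $P_\phi$ by

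$$
\mathbb E[Y\mid X]=\tfrac12\,\phi(X_1,\dots,X_a)\,\sin\Big(b^{-1/2}\sum_{j\in B}X_j\Big).
$$

The conditional probabilities lie in $[1/4,3/4]$. They change by $O(d^{-1/2})$ when a coordinate $j>a$ is flipped. Thus $I_j=O(1/d)$ for $j>a$.

(i) Put $\eta=\alpha/16$ and $u=\sqrt{2\log(1/\eta)}$, and suppose that $\delta\ge36u^2$. For each ordered tuple $J$ of $a$ distinct columns, let

$$
R_J=\Big\{j\notin J:\ n^{-1/2}\sum_iy_i\,\phi(x_{i,J})\,x_{ij}\ge u\Big\}.
$$

Choose a largest $R_J$, breaking ties at random. Output it if it has at least $d/4$ elements, and otherwise reject nothing. This procedure is equivariant.

Take any $P\in\mathcal M$, and condition on the responses and the columns in $J$. The nulls outside $J$ enter $R_J$ independently, each with probability at most $\eta$. By Hoeffding's inequality, with probability at least $1-d^ae^{-2\eta^2d}$, every $R_J$ contains at most $2\eta d$ nulls. So the FDR is at most $8\eta+o(1)\le\alpha$, uniformly over $\mathcal M$.

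Under $P_\phi$, take $J=(1,\dots,a)$. For $j\in B$ and large $d$, the statistic has mean

$$
\tfrac12\sqrt n\,\sin(b^{-1/2})\cos^{b-1}(b^{-1/2})\ge\sqrt\delta/3\ge2u .
$$

Hence the number $N$ of elements of $B$ missed by $R_J$ has $\mathbb EN\le\eta b$. If $N\le b/3$, the output has at least $b-N$ elements. So, outside an event of vanishing probability, $\mathtt{TD}\ge b-3N-2\eta d$. The power is at least $1-7\eta-o(1)\ge1-\alpha$.

(ii) Draw $\phi$ uniformly at random. The $n$ patterns $(x_{i1},\dots,x_{ia})$ are distinct with probability at least $1-\delta^2/d$. Given covariates with distinct patterns, the responses are i.i.d. uniform signs. The data are therefore within total variation $\delta^2/d$ of a law under which every covariate is null.

Under that law, a valid procedure makes a rejection with probability at most $\alpha$. Its power averaged over $\phi$ is thus at most $\alpha+\delta^2/d$, and some $\phi$ satisfies the same bound. ∎
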